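# A Near-Optimal Bayesian Adaptive Trapezoidal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trapezoidal rule is the posterior mean of an integral under the Wiener measure, for which Bayesian cubature is not adaptive. It is also the posterior mean under many non-Gaussian priors, and we ask what Bayesian cubature does under those. First, we show that the minimum expected variance acquisition function always bisects the cell of largest posterior variance. Second, we prove that for every square-integrable Lévy prior this myopic method is within a factor of four of the Bayes-optimal sequential method, which may plan ahead and place its nodes anywhere. No such constant exists for mixtures of two Lévy priors. Third, we determine optimal rates. For two-sided tempered stable priors of index $\beta$ the optimal error has order $n^{-1/2-1/\beta}$ if $\beta>1/2$, but $n^{-3/2-1/(2\beta)}$ if $\beta<1/2$. For the Dubins–Freedman prior on continuous monotone functions it has order $n^{-1.688\ldots}$.

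## 1 Introduction

We consider the approximation of
$$I(f):=\int_0^1 f(x)\,\mathrm dx \tag{1}$$
from sequentially chosen evaluations of $f$. In *Bayesian cubature* (BC) the integrand is given a prior. A standard choice of the next node, given the data $\mathcal D$, is
$$x\in\operatorname*{arg\,min}_{x\in[0,1]}\ \mathbb E\big[\,\mathbb V[I(f)\mid \mathcal D,f(x)]\ \big|\ \mathcal D\,\big]. \tag{2}$$
This rule is myopic, in that it looks only one evaluation ahead.

Fisher, Oates, Powell and Teckentrup (2019) asked whether the classical adaptive trapezoidal method has a Bayesian analogue. They examined the *Gaussian* priors whose posterior mean is the trapezoidal rule, found evidence against an analogue, and went on to combine (2) with a non-stationary model. We keep the trapezoidal rule and drop Gaussianity:

> If the trapezoidal rule is the posterior mean, where does (2) place its nodes, and how much better could any other sequential method do?

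Three strands of earlier work bear on this question.

**Trapezoidal Priors:** The search for priors that yield a given rule goes back to Diaconis (1988). Processes whose conditional means are linear interpolants are known as *harnesses* (Hammersley, 1967). An unpublished theorem of Williams, reported by Mansuy and Yor (2005), identifies the continuous square-integrable harnesses as Brownian motions with drift. On the other hand, every integrable Lévy process is a harness (Jacod and Protter, 1988; Mansuy and Yor, 2005). We therefore allow sample paths to jump.

**Adaptive BC:** Locally adaptive methods have been built from regression trees (Zhu et al., 2020) and from partitions into stationary models (Weiland et al., 2026); see Mahsereci and Karvonen (2026) for a survey. Kanagawa and Hennig (2019) proved convergence rates for transformed Gaussian models, and Mussmann (2026) studied the approximation ratio of myopic design in Bayesian linear regression. We know of no earlier constant-factor comparison between (2) and the optimal sequential method in a setting where adaptation changes the order of convergence.

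**The Power of Adaptation:** Adaptive choice of nodes does not help under a Gaussian prior (Ritter, 2000). It does help for integrands with isolated singularities (Wasilkowski and Gao, 1992; Plaskota and Wasilkowski, 2005). The work closest to ours is that of Graf and Novak (1990) and Novak (1992) on the Dubins–Freedman prior. There the uniform trapezoidal rule has error of order $n^{-1.29\ldots}$, and Novak obtained $O(n^{-3/2})$ adaptively. (These two rates are recalled for comparison only and are not used below.) Greedy subdivision is optimal up to logarithmic factors for certifying the integral of an individual Lipschitz or monotone function (Baran et al., 2008; Gaillard et al., 2023). Binev and DeVore (2004) obtained constant-factor guarantees for a modified greedy rule, against competitors confined to the same tree. Our competitors are unrestricted.

**Outline:** Section 2 fixes the setting. Section 3 shows that (2) is a bisection rule under every trapezoidal prior. Section 4 contains the main result, the factor-four guarantee, and Section 5 uses it to find optimal rates. All proofs are in the appendices.

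## 2 Background

### 2.1 Classical Adaptive Cubature

A finite set of nodes $X\supset\{0,1\}$ divides $[0,1]$ into closed *cells*. We write $\mathtt{Trap}_X$ for the trapezoidal rule on $X$. For $J=[s,t]$, let $\Delta_J:=f(t)-f(s)$, and let $b_J$ be $f$ minus its linear interpolant at $s$ and $t$. The local error and its classical estimate are
$$\epsilon_J:=\int_J b_J(x)\,\mathrm dx,\qquad \tilde\epsilon_J:=\frac{|J|}{2}\,b_J\Big(\frac{s+t}{2}\Big).$$
Thus $\tilde\epsilon_J$ is the change in the trapezoidal rule when $J$ is bisected. The simplest form of the method `AdapTrap` in Fisher et al. (2019) subdivides $J$ when $|\tilde\epsilon_J|$ reaches a tolerance. Globally adaptive codes instead bisect the cell with the largest error estimate (Piessens et al., 1983).

### 2.2 Sequential Methods and Their Risk

Throughout, $f$ is a random càdlàg function with $f(0)=0$ and $\sup_x\mathbb E f(x)^2<\infty$. The value $f(1)$ is known at the outset.

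A *method* chooses nodes in $[0,1]$ one at a time, stops after an almost surely finite number $N$ of evaluations, and returns $\hat I$. Each decision is a measurable function of the values seen so far and of an independent random seed. The *run* consists of the seed, the nodes and the observed values. A *bisection method* always evaluates at the midpoint of a current cell.

If an evaluation costs $c>0$, the risk of a method is
$$\mathcal R_c:=\mathbb E\,(I(f)-\hat I)^2+c\,\mathbb E N .$$
Its infimum over all methods is denoted $\mathcal R_c^\star$. The minimal error for a budget $n\ge1$ is
$$e(n):=\inf\Big\{\big(\mathbb E\,(I(f)-\hat I)^2\big)^{1/2}\ :\ \mathbb EN\le n\Big\}.$$

**Notation.** The set of dyadic intervals $[i2^{-j},(i+1)2^{-j}]\subset[0,1]$ is $\mathcal J$, and $j$ is called the *level*. The $2^r$ dyadic subintervals of $M\in\mathcal J$ of length $2^{-r}|M|$ form the set $\mathcal J_r(M)$. The interior of $J$ is $J^\circ$. The $\sigma$-field generated by the seed and by $\{f(x):x\notin J^\circ\}$ is $\mathcal G_J$. Constants implied by $\lesssim$ and $\asymp$ depend only on the prior.

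## 3 Where Do Trapezoidal Priors Put Their Nodes?

Call a prior *trapezoidal* if $x\mapsto\mathbb E[f(x)\mid f_X]$ is the piecewise linear interpolant of $f_X:=(f(x))_{x\in X}$ for every finite $X\supset\{0,1\}$. The posterior mean of $I(f)$ is then $\mathtt{Trap}_X$. This condition on first moments already determines the form of (2).

**Proposition 3.1.** *Let the prior be trapezoidal, and put $v_X(J):=\mathbb E[\epsilon_J^2\mid f_X]$ for each cell $J$ of $X$. Then*
$$\mathbb V[I(f)\mid f_X]=\sum_{J}v_X(J),\qquad v_X(J)=\tfrac43\,\mathbb E[\tilde\epsilon_J^{\,2}\mid f_X].$$
*An evaluation at relative position $\theta\in(0,1)$ in $J$ reduces the posterior variance by $3\theta(1-\theta)v_X(J)$ in conditional expectation. Hence the minimum in (2) is attained at the midpoint of a cell with the largest $v_X(J)$.*

So (2) is the classical globally adaptive strategy, with the squared error estimate replaced by its posterior prediction.

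For Lévy priors this prediction is local and explicit. Let $f$ be a square-integrable Lévy process with Gaussian variance $\sigma^2$ and Lévy measure $\nu$. Let $P_h$ be the law of $f(h)$, and put
$$\mu(\mathrm dx):=\sigma^2\delta_0(\mathrm dx)+x^2\nu(\mathrm dx),\qquad \kappa:=\mu(\mathbb R)=\mathbb V f(1).$$

**Proposition 3.2.** *A square-integrable Lévy prior is trapezoidal, and $\mu*P_h\ll P_h$. For a cell $J$ of length $h$,*
$$v_X(J)=\mathbb E[\epsilon_J^2\mid\mathcal G_J]=\frac{h^3}{12}\,\frac{\mathrm d(\mu*P_h)}{\mathrm dP_h}(\Delta_J). \tag{3}$$

Three examples follow. Their conditional variances are familiar from the theory of quadratic harnesses (Bryc et al., 2007).

| Prior | $\mathbb E e^{i\xi f(h)}$ | $12\,v_X(J)$ |
|---|---|---|
| Wiener | $e^{-h\xi^2/2}$ | $h^3$ |
| Gamma | $(1-i\xi)^{-h}$ | $h^2\Delta_J^2/(1+h)$ |
| Hyperbolic secant | $(\cosh\xi)^{-h}$ | $h^2(h^2+\Delta_J^2)/(1+h)$ |

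The Wiener prior ignores the data. Up to the factor $1+h$, the gamma prior bisects the cell of largest area $h\Delta_J$, which is the rule for monotone functions studied by Novak (1992) and Gaillard et al. (2023). The hyperbolic secant prior ranks cells by width times chord length.

## 4 Near-Optimal Adaptive Bayesian Cubature

### 4.1 A Class of Local Priors

The main result needs the trapezoidal property only on dyadic intervals, so it also covers some continuous non-Gaussian priors. For $J\in\mathcal J$ put $v(J):=\mathbb E[\epsilon_J^2\mid\mathcal G_J]$.

**Definition.** A prior is *local* if there is a constant $\gamma\in[0,2/3]$ such that the following hold for all $J,M\in\mathcal J$ and $r\geq0$.

- **(L1)** $\mathbb E[\epsilon_J\mid\mathcal G_J]=0$.
- **(L2)** $v(J)$ is a function of $(|J|,\Delta_J)$.
- **(L3)** Given $\mathcal G_M$, the increments over the members of $\mathcal J_r(M)$ all have the same law.
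- **(L4)** $\mathbb E[v(J')+v(J'')\mid\mathcal G_J]=\gamma\,v(J)$, where $J'$ and $J''$ are the halves of $J$.

The prior of Dubins and Freedman (1967) is defined by $f(0)=0$, $f(1)=1$ and
$$f\big(\tfrac{s+t}2\big)=f(s)+U_J\Delta_J\qquad\text{for }J=[s,t]\in\mathcal J,$$
where the $U_J$ are independent and uniform on $(0,1)$. These values almost surely extend to a continuous increasing function.

**Lemma 4.1.** *Every square-integrable Lévy prior is local, with $\gamma=1/4$. The Dubins–Freedman prior is local, with $\gamma=1/6$ and $v(J)=|J|^2\Delta_J^2/40$.*

### 4.2 Adaptive Selection of the Point Set

> **Algorithm 1** ($\mathtt{BayesTrap}_c$)
> 1. Set $X\leftarrow\{0,1\}$.
> 2. Select the leftmost cell $J$ of $X$ with the largest $v(J)$.
> 3. If $v(J)>c$, evaluate $f$ at the midpoint of $J$, add that point to $X$, and go to step 2.
> 4. Return $\mathtt{Trap}_X$ and the sum of $v(J)$ over the cells.

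The two outputs are the exact posterior mean and variance (Lemma B.2). For a Lévy prior the algorithm implements (2) over the whole interval. For any local prior, (L4) shows that it implements (2) over the midpoints of the cells, which is the candidate set that Fisher et al. (2019) use in one dimension.

Define
$$\Phi(c):=\sum_{J\in\mathcal J}\mathbb E\min\{v(J),c\},$$
which is finite by (L4). It plays a role similar to that of the ideal risk of Donoho and Johnstone (1994).

**Theorem 4.2.** *For every local prior and every $c>0$,*
$$\mathcal R_c^\star\ \le\ \mathcal R_c(\mathtt{BayesTrap}_c)\ \le\ \Phi(c)\ \le\ 4\,\mathcal R_c^\star .$$

The theorem is non-asymptotic, and it assumes nothing about a Lévy measure beyond a second moment. It also gives the value of the sequential design problem, up to a factor of four, as a series of one-dimensional integrals.

The substance is the last inequality. A single node lies in infinitely many dyadic intervals, so a well-placed evaluation might seem able to remove many terms of $\Phi(c)$. By (L3), however, a method cannot tell which small subintervals of an unexplored interval matter. We charge three intervals to each node and show that all the other intervals that contain nodes account for at most a quarter of $\Phi(c)$.

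The result can be restated in terms of budgets, including a budget fixed in advance.

**Corollary 4.3.** *Let $n\geq1$ be an integer.*

*(a) For a local prior and any $\eta>e(n)^2$, the method $\mathtt{BayesTrap}_{\eta/n}$ has $\mathbb EN\le 8n$ and mean squared error at most $8\eta$.*

*(b) For a square-integrable Lévy prior, run Algorithm 1 for exactly $17n$ evaluations, with no threshold. Its mean squared error is at most $8e(n)^2+6\kappa \exp(-\sqrt n)$.*

Mixtures of trapezoidal priors are trapezoidal, so (2) is also a bisection rule under hierarchical Lévy models. The guarantee does not extend to them.

**Proposition 4.4.** *For every $K$ there exist a mixture of two square-integrable Lévy priors and a cost $c>0$ such that every bisection method has $\mathcal R_c>K\mathcal R_c^\star$.*

## 5 Assessment of Convergence Rates

### 5.1 When Adaptation Helps

Under a Lévy prior, (3) shows that fixed nodes give mean squared error $\frac{\kappa}{12}\sum_J|J|^3$. The best non-adaptive error with $n$ evaluations is therefore $\sqrt{\kappa/12}\,/(n+1)$. Asymptotically, adaptation removes exactly the part of $\kappa$ that is due to jumps.

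**Proposition 5.1.** *For every square-integrable Lévy prior, $n\,e(n)\to\sigma/\sqrt{12}$.*

### 5.2 Tempered Stable Priors

Let $\sigma=0$ and
$$\nu(\mathrm dx)=w(x)|x|^{-1-\beta}\,\mathrm dx,\qquad 0<\beta<2,\qquad 0\le w(x)\lesssim(1+x^2)^{-1}.$$
The drift is arbitrary. Call the prior *two-sided* if $w$ is bounded away from zero on some interval $(-\delta,\delta)$. Call it *one-sided* if $w$ is bounded away from zero on some $(0,\delta)$ and vanishes on $(-\infty,0)$.

**Theorem 5.2.** *For a one-sided prior, $e(n)\asymp n^{-1/2-1/\beta}$ as $n\to\infty$. For a two-sided prior,*
$$e(n)\asymp\begin{cases}n^{-1/2-1/\beta}, & 1/2<\beta<2,\\[2pt] n^{-5/2}\sqrt{\log n}, & \beta=1/2,\\[2pt] n^{-3/2-1/(2\beta)}, & 0<\beta<1/2.\end{cases}$$
*In every case, $n$ steps of (2) attain this order.*

For example, the hyperbolic secant prior has Lévy density $1/(2x\sinh(\pi x/2))$, so it is two-sided with $\beta=1$. The closed-form rule of Section 3 then has the optimal error $n^{-3/2}$, compared with $n^{-1}$ for the best fixed nodes.

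The transition at $\beta=1/2$ has an informal explanation. A cell of width $h$ typically has an increment of size $h^{1/\beta}$, and its squared jumps sum to about $h^{2/\beta}$. With probability of order $h^{2+1/\beta}$, it instead hides two jumps of order one that cancel to within $h^{1/\beta}$. These hidden pairs dominate the posterior variance when $\beta<1/2$.

### 5.3 Monotone Integrands

**Theorem 5.3.** *Let $p\approx0.457$ be the solution of $2^{1-p}=1+p$. For the Dubins–Freedman prior,*
$$e(n)\asymp n^{1/2-1/p}=n^{-1.688\ldots}.$$
*This order is attained by bisecting the cell of largest area $|J|\Delta_J$ exactly $n$ times.*

This improves on the adaptive bound recalled in Section 1. The matching lower bound holds for arbitrary nodes, randomisation and stopping rules.

## 6 Conclusion

Whenever the trapezoidal rule is the posterior mean, myopic BC is classical adaptive bisection. Under a Lévy prior it is within a constant factor of the best sequential method, and it improves on the non-adaptive order exactly when there is no Brownian component. This is consistent with the negative result of Fisher et al. (2019), which concerns Gaussian priors and the realised error estimate.

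Our guarantees are averages under the prior, and they are one-dimensional. We do not claim that the constant four is sharp. It remains to be seen which hierarchical priors admit a similar guarantee, and whether integrated Lévy priors lead to higher-order analogues.

# Appendices

- Appendix A proves Propositions 3.1 and 3.2 and Lemma 4.1.
- Appendix B proves Theorem 4.2, Corollary 4.3 and Proposition 4.4.
- Appendix C proves the results of Section 5.

## A Posterior Variances

### A.1 Proof of Proposition 3.1

This is a conditional version of the standard computation of the covariance of a harness (cf. Bryc et al., 2007). Let $b$ be $f$ minus its interpolant on $X$, and put $C(x,y):=\mathbb E[b(x)b(y)\mid f_X]$. For $x\notin X$, let $\Lambda_x$ be the hat function supported on the cell of $x$, with peak $\Lambda_x(x)=1$.

The trapezoidal property for $X\cup\{x\}$ gives $\mathbb E[b(y)\mid f_X,f(x)]=b(x)\Lambda_x(y)$. Hence
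$$C(x,y)=C(x,x)\Lambda_x(y)=C(y,y)\Lambda_y(x).$$
Different cells are therefore conditionally uncorrelated, which gives the first identity.

Let $J=[s,t]$ be a cell of length $h$. For $s<x<y<t$ we have $\Lambda_x(y)=\frac{t-y}{t-x}$ and $\Lambda_y(x)=\frac{x-s}{y-s}$. It follows that $C(x,x)/((x-s)(t-x))$ does not depend on $x$. So there is an $f_X$-measurable $\lambda_J$ with
$$C(x,y)=\lambda_J\,(x-s)(t-y)/h\qquad(s\le x\le y\le t).$$
Integration gives $v_X(J)=\lambda_Jh^3/12$.

An evaluation at $x=s+\theta h$ changes the posterior mean by $hb(x)/2$. By the law of total variance, the expected reduction in variance is
$$\tfrac14h^2C(x,x)=3\theta(1-\theta)v_X(J).$$
For $\theta=1/2$ the change in the mean is $\tilde\epsilon_J$, which gives the second identity.

These identities hold almost surely for each $x$, and we use the resulting continuous version of the objective in (2). They apply at every step of the sequential rule, because it can reach only countably many sets $X$ and the event of reaching $X$ is determined by $f_X$. ∎

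### A.2 Proof of Proposition 3.2

The increments of $f$ inside $J$ are independent of those outside. For functions of the former, conditioning on $\mathcal G_J$ or on $f_X$ therefore reduces to conditioning on $\Delta_J$.

Write $\mathbb Ee^{i\xi f(h)}=e^{h\Psi(\xi)}$. By the Lévy–Khintchine formula, $-\Psi''=\hat\mu$. Let $b$ be the value of $b_J$ at relative position $\theta$. Then
$$\mathbb Ee^{i\zeta b+i\xi\Delta_J}=\exp\big\{\theta h\Psi(\xi+(1-\theta)\zeta)+(1-\theta)h\Psi(\xi-\theta\zeta)\big\}.$$
Differentiating once and twice at $\zeta=0$ gives
$$\mathbb E[b\,e^{i\xi\Delta_J}]=0,\qquad \mathbb E[b^2e^{i\xi\Delta_J}]=h\theta(1-\theta)\,\hat\mu(\xi)\hat P_h(\xi).$$
By uniqueness of Fourier transforms, the first identity says that the prior is trapezoidal. The second says that
$$\mathbb E[b^2;\Delta_J\in\mathrm dy]=h\theta(1-\theta)(\mu*P_h)(\mathrm dy).$$
Thus $\mu*P_h\ll P_h$, and $\lambda_J$ in Appendix A.1 is the density in (3). ∎

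The table follows because $y^2P_h(\mathrm dy)$ has Fourier transform $-\hat P_h''$. This gives $h(h+1)\,\mu*P_h=y^2P_h$ for the gamma prior, and $h(h+1)\,\mu*P_h=(h^2+y^2)P_h$ for the hyperbolic secant prior.

### A.3 Proof of Lemma 4.1

For a Lévy prior, (L1) and (L2) follow from Proposition 3.2. Condition (L3) holds because the law of $(\Delta_J,\Delta_M)$ is the same for all $J\in\mathcal J_r(M)$. Proposition 3.1 with $\theta=1/2$ gives (L4) with $\gamma=1/4$.

Under the Dubins–Freedman prior, $(f(s+|J|x)-f(s))/\Delta_J$ is a copy of $f$ that is independent of $\mathcal G_J$. By symmetry $\mathbb EI(f)=1/2$, which gives (L1). It also follows that $v(J)=|J|^2\Delta_J^2\,\mathbb VI(f)$, which gives (L2).

Let $I',I''$ be independent copies of $I(f)$, and let $U$ be an independent uniform variable. Then
$$2\big(I(f)-\tfrac12\big)\overset d=(U-\tfrac12)+U(I'-\tfrac12)+(1-U)(I''-\tfrac12).$$
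So $4\,\mathbb VI(f)=\frac1{12}+\frac23\mathbb VI(f)$, that is, $\mathbb VI(f)=1/40$.

For $J\in\mathcal J_r(M)$, the ratio $\Delta_J/\Delta_M$ is a product of $r$ independent uniform variables and is independent of $\mathcal G_M$. This gives (L3). It also gives (L4), with $\gamma=2\cdot\frac14\cdot\frac13$. ∎

## B Near-Optimality

### B.1 Notation and Set-Up

Fix a local prior and a method of finite risk. A dyadic interval is *intact* at a given stage if its interior contains no node. Every intact interval lies in a unique maximal intact dyadic interval, and the maximal ones have disjoint interiors. For $M\in\mathcal J$ define two events.

- $H_M$ is the event that $M$ is a maximal intact interval at termination.
- $O_M$ is the event that a node is placed in $M^\circ$ at a stage when $M$ is a maximal intact interval. This node is the first one in $M^\circ$, and we call it $x_M$.

Each node is $x_M$ for at most one $M$, so
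$$\sum_{M\in\mathcal J}\mathbf 1_{O_M}\le N. \tag{4}$$

**Lemma B.1.** *The events $H_M$ and $O_M$ belong to $\mathcal G_M$, and $x_M\mathbf 1_{O_M}$ is $\mathcal G_M$-measurable. If $Z$ is a function of the run, then $Z\mathbf 1_{H_M}$ is $\mathcal G_M$-measurable.*

*Proof.* Let $f^M$ be $f$ with its values on $M^\circ$ replaced by the linear interpolant. The run on $f^M$, which may be infinite, is $\mathcal G_M$-measurable. By induction, the runs on $f$ and on $f^M$ choose the same nodes up to and including the first node in $M^\circ$. If there is no such node, the two runs coincide. ∎

**Lemma B.2.** *Every method of finite risk satisfies*
$$\mathbb E\,(I(f)-\hat I)^2\ \ge\ \sum_{M\in\mathcal J}\mathbb E[\mathbf 1_{H_M}v(M)].$$
*For a bisection method, the posterior mean of $I(f)$ given the run is $\mathtt{Trap}_X$, and the posterior variance is $\sum_M\mathbf 1_{H_M}v(M)$.*

*Proof.* Put $Y_M:=\mathbf 1_{H_M}\epsilon_M$, and let $Z$ be a bounded function of the run. By Lemma B.1 and (L1),
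$$\mathbb E[ZY_M]=0,\qquad \mathbb E[ZY_M^2]=\mathbb E[Z\mathbf 1_{H_M}v(M)].$$
We also have $\mathbb E[ZY_MY_{M'}]=0$ for $M\ne M'$. Indeed, if the intervals are nested then $H_M\cap H_{M'}=\emptyset$. Otherwise their interiors are disjoint, so $Z\mathbf 1_{H_M}Y_{M'}$ is $\mathcal G_M$-measurable and (L1) applies.

The variable $\mathbf 1_{H_M}(I(f)-\epsilon_M-\hat I)$ is also $\mathcal G_M$-measurable. Hence $\mathbb E[(I(f)-\hat I)Y_M]=\mathbb EY_M^2$. Bessel's inequality for the orthogonal family $(Y_M)$ gives the first claim.

For a bisection method the maximal intact intervals are the cells, so $I(f)-\mathtt{Trap}_X=\sum_MY_M$. The series converges in $L^2$, because $\sum_M\mathbb Ev(M)<\infty$ by (L4). The three identities involving $Z$ now give the second claim. ∎

### B.2 Proof of Theorem 4.2

Put $g(J):=\min\{v(J),c\}$.

*Upper bound.* Almost surely only finitely many $J$ have $v(J)>c$, so Algorithm 1 terminates. Each bisected interval has $g(J)=c$, and each final cell has $g(J)=v(J)$. These intervals are distinct. Therefore
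$$cN+\sum_M\mathbf 1_{H_M}v(M)\le\sum_{J\in\mathcal J}g(J).$$
Taking expectations and using the second part of Lemma B.2, whose proof does not use finiteness of the risk, gives $\mathcal R_c(\mathtt{BayesTrap}_c)\le\Phi(c)$.

*Lower bound.* Take any method of finite risk. We split the sum defining $\Phi(c)$ according to whether $J$ is intact at termination.

If $J\subset M$ then $\mathcal G_M\subset\mathcal G_J$. Iterating (L4) therefore gives
$$\mathbb E\Big[\sum_{J\subset M}v(J)\,\Big|\,\mathcal G_M\Big]=\frac{v(M)}{1-\gamma}\le3v(M).$$
By Lemmas B.1 and B.2,
$$\mathbb E\sum_{J\text{ intact}}g(J)\ \le\ 3\sum_M\mathbb E[\mathbf 1_{H_M}v(M)]\ \le\ 3\,\mathbb E\,(I(f)-\hat I)^2. \tag{5}$$

Now suppose that $J$ is not intact, and consider the first node in $J^\circ$. Just before that node was placed, $J$ lay in a maximal intact interval $M$. Then $O_M$ occurs and the node is $x_M$. Hence
$$\sum_{J\text{ not intact}}g(J)\le\sum_{r\ge0}T_r,\qquad T_r:=\sum_M\mathbf 1_{O_M}\sum_{J\in\mathcal J_r(M)}\mathbf 1\{x_M\in J^\circ\}\,g(J).$$

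We bound $T_r$ in two ways. At most one term of each inner sum is non-zero, so (4) gives $T_r\le cN$.

For the second bound, (L2) and (L3) show that $\mathbb E[g(J)\mid\mathcal G_M]$ is the same for all $J\in\mathcal J_r(M)$. It therefore equals its average over these $2^r$ intervals. The indicators in $T_r$ are $\mathcal G_M$-measurable by Lemma B.1. Thus
$$\mathbb ET_r\ \le\ 2^{-r}\sum_M\sum_{J\in\mathcal J_r(M)}\mathbb Eg(J)\ \le\ 2^{-r}\Phi(c),$$
where the last step holds because each $J$ belongs to $\mathcal J_r(M)$ for at most one $M$.

Use the first bound for $r=0,1,2$ and the second for $r\ge3$. Together with (5), this gives
$$\Phi(c)\le3\,\mathbb E\,(I(f)-\hat I)^2+3c\,\mathbb EN+\tfrac14\Phi(c).$$
Since $\Phi(c)<\infty$, we conclude that $\Phi(c)\le4\mathcal R_c$. ∎

In particular, for all $c$ and $n$,
$$\Phi(c)\le4e(n)^2+4cn. \tag{6}$$

### B.3 Proof of Corollary 4.3

Let $\eta>e(n)^2$ and $c=\eta/n$. By (6), $\Phi(c)\le8\eta$. Part (a) follows from Theorem 4.2.

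For (b), put $m=17n$ and $L=\lceil\sqrt n\,\rceil$. Let $V_t$ be the posterior variance after $t$ steps. By (L4) and Lemma B.1, applied to the method stopped after $t$ steps, $(V_t)$ is a supermartingale. Define
$$B_j:=\#\{J\text{ of level }j:v(J)>c\},\qquad B:=\sum_{j<L}B_j,\qquad S:=\sum_{J\text{ of level }L}v(J).$$
Then $\mathbb EB\le\Phi(c)/c\le8n$. By (3), $\mathbb ES=4^{-L}\kappa/12$.

Let $T$ be the first time at which the selected cell has $v(J)\le c$ or has level $L$. The cells bisected before time $T$ are all counted by $B$, so $T\le B$. On $\{T\le m\}$, either $V_T\le\sum_Jg(J)$ or $V_T\le(m+1)S$. By optional stopping,
$$\mathbb EV_m\le\mathbb EV_{T\wedge m}\le8\eta+(m+1)4^{-L}\frac{\kappa}{12}+\mathbb E[V_m;T>m].$$

On $\{T>m\}$, every cell at time $m$ has level at most $L$. Iterating (L4) inside each cell, with $\gamma=1/4$, gives
$$\mathbb E[V_m;T>m]\le4^L\,\mathbb E[S;T>m]\le4^L\,\mathbb E[S;B>m].$$
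Fix $J$ of level $L$. If the contributions of its $L$ ancestors are removed from $B$, what remains is independent of $v(J)$. The last expression is therefore at most $\frac\kappa{12}\mathbb P(B>m-L)$.

Each $B_j$ is binomial, so $\mathbb Ee^{B_j}\le e^{2\mathbb EB_j}$. Hölder's inequality gives $\mathbb Ee^{B/L}\le e^{16n/L}$. Hence
$$\mathbb P(B>m-L)\le e^{1-n/L}\le e^{2-\sqrt n}.$$
Finally, $(17n+1)4^{-\sqrt n}\le63e^{-\sqrt n}$ and $63+e^2<72$. So $\mathbb EV_m\le8\eta+6\kappa e^{-\sqrt n}$. Let $\eta\downarrow e(n)^2$. ∎

### B.4 Proof of Proposition 4.4

We may assume that $K$ is a positive integer. Let $G$ be the uniform grid of mesh $h=2^{-24K}$. Take three independent processes:

- a Wiener process $W$;
- a compound Poisson process $W'$ with rate $q$ and $\mathcal N(0,1/q)$ jumps;
- a difference $S$ of two independent unit-rate Poisson processes.

An increment of $W'$ on $G$ is a centred normal variable whose random variance tends to $h$ in probability as $q\to\infty$. We can therefore fix $q$ so that the laws of $W_G$ and $W'_G$ are within $1/4$ in total variation.

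Let $n\ge2$ and $c=n^{-3}$. The prior gives weight $1-1/n$ to the law $\mathbb P_0$ of $\sqrt c\,W$, and weight $1/n$ to the law $\mathbb P_1$ of $\sqrt c\,W'+S$.

*A good method.* Evaluate $f(t)$ for a small $t>0$. If $f(t)=0$, apply the trapezoidal rule with $n$ equal cells. Otherwise return $f(1)/2$. As $t\downarrow0$, this test identifies the component with probability tending to one. The risk therefore tends to
$$c+\Big(1-\frac1n\Big)\frac c{12}+\frac1n\Big(c(n-1)+\frac{c+2}{12n^2}\Big)<3c.$$

*Bisection methods.* Suppose that a bisection method has risk at most $3Kc$. Then $\mathbb E_0N\le6K$ and $\mathbb E_0(I(f)-\hat I)^2\le6Kc$. Also $\mathbb E_0I(f)^2=c/3$. If $n$ is large in terms of $K$, Markov's inequality shows that
$$A:=\{N\le24K,\ |\hat I|\le h/9\}$$
has $\mathbb P_0(A)\ge1/2$. This event is determined by the seed and by $f_G$.

Let $E$ be the event that $S$ has exactly two jumps, namely $+1$ in $(0,h/3)$ and $-1$ in $(2h/3,h)$. Its probability $\pi_K>0$ depends only on $K$. On $E$, the process $S$ vanishes on $G$ and $I(S)\ge h/3$. By the choice of $q$, we have $\mathbb P_1(A\mid E)\ge1/4$.

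For large $n$, the probability that $\sqrt c\,|I(W')|>h/9$ is at most $1/8$. So, under $\mathbb P_1$ and given $E$, the error is at least $h/9$ with probability at least $1/8$. The risk is thus at least $\pi_Kh^2/(648n)$. This exceeds $3Kn^{-3}$ when $n$ is large in terms of $K$, which is a contradiction. ∎

## C Convergence Rates

### C.1 Proof of Proposition 5.1

For the lower bound, write $f=\sigma W+Y$ with $Y$ independent of the Wiener process $W$, and reveal $Y$ to the method. Given $Y$ and the run, $W$ consists of independent Brownian bridges between the nodes. If $\mathbb EN\le n$, then by convexity the mean squared error is at least
$$\frac{\sigma^2}{12}\,\mathbb E\sum_{\text{cells }J}|J|^3\ \ge\ \frac{\sigma^2}{12}\,\mathbb E(N+1)^{-2}\ \ge\ \frac{\sigma^2}{12(n+1)^2}.$$

For the upper bound, fix $u>0$ and an integer $q\geq1$. Take $k$ equal cells, divide each one with $|\Delta_J|>u$ into $q$ equal parts, and apply the trapezoidal rule. By Chebyshev's inequality, $\mathbb EN\le k+q\,\mathbb Ef(1)^2/u^2$. The errors on the $k$ original cells are independent and centred. By (3), the mean squared error is at most
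$$\frac1{12k^2}\Big((\mu*P_{1/k})([-u,u])+\frac\kappa{q^2}\Big).$$
Since $\mu*P_{1/k}\to\mu$ weakly, we obtain
$$\limsup_{n\to\infty}12n^2e(n)^2\le\mu([-u,u])+\kappa/q^2.$$
Let $u\downarrow0$ and $q\to\infty$. ∎

### C.2 Proof of Theorem 5.2

Let $\varphi(h,c):=\mathbb E\min\{v(J),c\}$ for $|J|=h$. Then $\Phi(c)=\sum_h\varphi(h,c)/h$, where the sum is over $h=2^{-j}$, $j\geq0$.

By (3), $\varphi(h,c)$ is the mass of the largest measure dominated by both $cP_h$ and $\frac{h^3}{12}\mu*P_h$. It is unchanged if $P_h$ is translated. Put $a=a(h):=h^{1/\beta}$. We may then take $P_h$ to be the law of $D=Z+Y$, where $Z$ is the compensated sum of the jumps in $[0,h]$ of modulus at most $a$, and $Y$ is the sum of the larger jumps.

Let $m(x)=w(x)|x|^{1-\beta}$ be the density of $\mu$. For all $u>0$ and $x\neq0$,
$$\nu(|x|>u)\lesssim u^{-\beta},\qquad\mu([-u,u])\lesssim u^{2-\beta},\qquad m(x)\lesssim(|x|\wedge1)^{1-\beta}.$$
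Define
$$\ell(u):=1+\int_{u\wedge1}^1z^{-2\beta}\,\mathrm dz,\qquad c(h):=\begin{cases}h^4a\,\ell(a)&\text{(two-sided)},\\ h^3a^{2-\beta}&\text{(one-sided)}.\end{cases}$$
For $a\le1$ we have $\ell(a)\gtrsim a^{1-2\beta}$, and the two sides are comparable if $\beta>1/2$. Hence $c(h)\gtrsim h^3a^{2-\beta}$ in both cases, and the two definitions of $c(h)$ have the same order when $\beta>1/2$.

We shall show that, for small dyadic $h$,
$$\Phi(c(h))\asymp c(h)/h. \tag{7}$$

**Step 1: a tail bound.** For $u\ge a$, let $Y_u$ be the sum of the jumps with modulus in $(a,u]$. Bounding its squared mean by the Cauchy–Schwarz inequality gives
$$\mathbb EY_u^2\le h\,\mu([-u,u])\big(1+h\nu(|x|>a)\big)\lesssim hu^{2-\beta}.$$
Also $\mathbb EZ^2\lesssim ha^{2-\beta}=a^2$. Therefore
$$\mathbb P(|D|>u)\le h\nu(|x|>u)+u^{-2}\,\mathbb E(Z+Y_u)^2\lesssim hu^{-\beta}. \tag{8}$$
The final bound holds trivially for $u<a$ as well.

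**Step 2: the upper bound in (7).** We have $(\mu*P_h)([-u,u])=\mathbb E\,\mu([-u-D,u-D])$. If $|D|\le2u$, this interval lies in $[-3u,3u]$. If $|D|>2u$, its points have modulus between $|D|/2$ and $3|D|/2$. Thus
$$(\mu*P_h)([-u,u])\lesssim u^{2-\beta}+u\,\mathbb E\big[(|D|\wedge1)^{1-\beta};\,|D|>u\big]\lesssim u^{2-\beta}+hu\,\ell(u).$$
The last step applies (8) to the shells $2^iu<|D|\le2^{i+1}u$ with $2^iu<1$, and to $\{|D|>1\}$.

Bound the common minorant by $\frac{h^3}{12}\mu*P_h$ on $[-u,u]$ and by $cP_h$ elsewhere. For every $u>0$ this gives
$$\varphi(h,c)/h\lesssim cu^{-\beta}+h^2u^{2-\beta}+h^3u\,\ell(u). \tag{9}$$

For a one-sided prior with $\beta\le1/2$, the last term of (9) can be omitted. To see this, translate $D$ so that it is the sum of all the jumps. The shift is $h\int_0^ax\,\nu(\mathrm dx)\lesssim a$, so the bound $\mathbb P(|D|>u)\lesssim hu^{-\beta}$ persists. Both $P_h$ and $\mu$ are now supported on $[0,\infty)$, so $(\mu*P_h)([-u,u])\le\mu([0,u])$.

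Fix a dyadic $h_0$, and put $a_0=a(h_0)$ and $c_0=c(h_0)$. For $h=th_0$ with $t\le1$, take $u=a_0t^{-1/2}$ in (9). Since $\ell$ is non-increasing,
$$\varphi(h,c_0)/h\lesssim\frac{c_0}{h_0}\big(t^{\beta/2}+t^{1+\beta/2}+t^{5/2}\big).$$
For $h>h_0$, use $\varphi(h,c_0)/h\le c_0/h$. Summing over dyadic $h$ gives $\Phi(c_0)\lesssim c_0/h_0$.

**Step 3: the lower bound in (7).** Choose $K\ge1$, independent of $h$, such that $\mathbb P(|Z|\le Ka)\ge1/2$. The compound Poisson variable $Y$ has total intensity $h\nu(|x|>a)\lesssim1$. Its law therefore dominates a constant multiple of
$$\delta_0+h\,\nu|_{\{|x|>a\}}. \tag{10}$$

Let $U$ be uniform on $[3Ka,4Ka]$ and independent of $Z$. Let $Q$ be the law of $Z+U$ given $|Z|\le Ka$. Then $Q$ is a probability measure on $[2Ka,5Ka]$ with density at most $1/a$. For small $h$, the density of $h\nu$ on $[3Ka,4Ka]$ is $\gtrsim1/a$. Hence $P_h\gtrsim Q$.

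The density of $\mu*P_h$ at $y$ is $\mathbb E\,m(y-Z-Y)$. Let $y\in[2Ka,5Ka]$. On $\{|Z|\le Ka\}$ we have $y-Z\in[Ka,6Ka]$. The atom in (10) then shows that the density at $y$ is $\gtrsim a^{1-\beta}$.

In the two-sided case we can also use $Y=-z$ with $a<z<\delta/2$. Then $y-Z+z$ lies in $[z,(6K+1)z]$, and it is less than $\delta$ for small $h$. So the density at $y$ is
$$\gtrsim h\int_a^{\delta/2}z^{1-\beta}z^{-1-\beta}\,\mathrm dz\gtrsim h\,\ell(a).$$

In both cases $h^3\mu*P_h$ has density $\gtrsim c(h)/a$ on the support of $Q$. So both $c(h)P_h$ and $\frac{h^3}{12}\mu*P_h$ dominate a constant multiple of $c(h)Q$. Therefore $\varphi(h,c(h))\gtrsim c(h)$, and (7) follows.

**Step 4: conclusion.** Let $C$ be a constant with $C^{-1}\le h\Phi(c(h))/c(h)\le C$ for small dyadic $h$. By Theorem 4.2, $\mathtt{BayesTrap}_{c(h)}$ has $\mathbb EN\le C/h$ and mean squared error at most $Cc(h)/h$. By (6), $e(n)^2\ge nc(h)$ whenever $1/h\ge8Cn$.

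Changing $h$ by a bounded factor changes $c(h)$ by a bounded factor. Hence
$$e(n)^2\asymp n\,c(1/n).$$
This equals $n^{-1-2/\beta}$ in the one-sided case and $n^{-3-1/\beta}\ell(n^{-1/\beta})$ in the two-sided case. The factor $\ell(n^{-1/\beta})$ has order $n^{2-1/\beta}$, $\log n$ or $1$, according as $\beta>1/2$, $\beta=1/2$ or $\beta<1/2$. Corollary 4.3(b) gives the statement for a fixed number of steps. ∎

### C.3 Proof of Theorem 5.3

Put $A_J:=|J|\Delta_J$, so that $v(J)=A_J^2/40$. The halves of $J$ have areas $A_JU_J/2$ and $A_J(1-U_J)/2$. The equation for $p$ says that $2\,\mathbb E(U/2)^p=1$ for uniform $U$, and its solution satisfies $1/4<p<1/2$. We use two standard tools from branching random walks: exponential tilting and the additive martingale.

*Lower bound.* Let $(S_j)$ be the random walk started at $0$ with step law
$$2e^{-ps}\,\mathbb P(-\log(U/2)\in\mathrm ds).$$
This is a non-lattice probability law on $(0,\infty)$ with finite mean. Blackwell's renewal theorem says that $\sum_j\mathbb P(t-1\le S_j<t)$ converges to the reciprocal of that mean as $t\to\infty$. So, for large $t$,
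$$\mathbb E\,\#\{J:A_J>e^{-t}\}=\sum_{j\ge0}\mathbb E[e^{pS_j};S_j<t]\gtrsim e^{pt}.$$
Hence $\Phi(c)\ge C^{-1}c^{1-p/2}$ for some $C$ and all small $c$. Taking $c=(8Cn)^{-2/p}$ in (6) gives $e(n)^2\ge cn\gtrsim n^{1-2/p}$.

*Upper bound.* Run Algorithm 1 with no threshold. After $t$ steps, let $\alpha_t$ be the largest area of a cell, and let $Z_t$ be the sum of $A_J^p$ over the cells. Then $\alpha_t$ decreases to zero, and $(Z_t)$ is a martingale with $Z_0=1$.

Bisecting $J$ changes $Z_t$ by at most $A_J^p$. The increments $\Delta_J$ at each level sum to one, and $2p<1$. By concavity, the quadratic variation of $(Z_t)$ is therefore at most
$$\sum_{J\in\mathcal J}A_J^{2p}\le\sum_{j\ge0}2^{-2pj}\,2^{(1-2p)j}<\infty.$$
This bound is deterministic. By the Burkholder–Davis–Gundy inequality, $Z^*:=\sup_tZ_t$ has moments of all orders.

Let $b>0$. If $b\le A_J<2b$, then every strict ancestor of $J$ has area at least $2b$. So $J$ is a cell at the first time at which $\alpha_t<2b$. There are thus at most $Z^*b^{-p}$ such intervals.

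The $n+1$ intervals selected at times $0,\dots,n$ all have area at least $\alpha_n$. Summing over $b=2^i\alpha_n$, $i\ge0$, gives
$$n+1\le\frac{Z^*\alpha_n^{-p}}{1-2^{-p}}.$$
The posterior variance after $n$ steps is therefore at most
$$(n+1)\alpha_n^2/40\lesssim(Z^*)^{2/p}(n+1)^{1-2/p}.$$
Taking expectations completes the proof. ∎
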